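# THE PRICE OF REMOVING THE SQUARE ROOT FROM ERROR BOUNDS FOR QUADRATIC PROGRAMS WITH RANDOM COSTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a strictly convex quadratic program with $n$ nonnegative variables and $m$ equations, Charnes and Semple bound the error by the square root of the duality gap. For almost every cost vector the square root can be removed, at the price of a problem-dependent constant. We estimate this price when the constraints are fixed and the cost vector is uniform in a unit cube. For $m\ge2$ and $n\ge\max\{60,2m+4\}$, an example with identity Hessian and polynomially bounded integer data requires a constant of at least $(n/m)^{\lfloor m/2\rfloor}/50$ for most costs. Conversely, if the eigenvalues of the Hessian lie in a fixed interval $[1,\chi]$, a constant larger by the factor $2^{O(m)}n^4$ suffices for most costs, whatever the constraints.

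**Key words:** quadratic programming, error estimates, lower bounds, smoothed analysis.

**1. Introduction.** The decision to stop an iterative method for quadratic programming usually rests on an error bound. Consider the problem

$$\min\ \tfrac12x^THx+v^Tx\quad\text{s.t.}\quad Ax=b,\ \ x\ge0,\tag{1}$$

where $H$ is symmetric positive definite, $A\in R^{m\times n}$ has rank $m\ge1$, and the feasible set $K$ is nonempty. Let $x^*=x^*(v)$ be its solution. Charnes and Semple (1991) attach to each dual vector $u\ge0$ a point $x=Pu+c$ with $Ax=b$ (see section 2). If $x\ge0$ we call the pair $(x,u)$ *admissible*. Its duality gap is $x^Tu$, and their Corollary 3.4 states that

$$\|x-x^*\|\le\sqrt{2\|P\|\,x^Tu},\qquad\text{where }\|P\|\le\|H^{-1}\|.\tag{2}$$

Unmarked norms are Euclidean. The constant in (2) is harmless, but the square root halves the number of digits certified.

The square root is commonly attributed to degeneracy. Mangasarian and Shiau (1986) showed that such a term is needed for monotone complementarity problems in general, and Mangasarian (1990) that it can be dropped if a strictly complementary solution exists. Problem (1) has such a solution for almost every $v$. Thus there is almost always a finite $\rho$ with

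$$\|x-x^*\|\le\rho\,x^Tu\quad\text{for all admissible pairs.}\tag{3}$$

We write $\rho(v)$ for the least one. Likewise, the natural residual $\|\min(x,u)\|$ always gives a linear bound near the solution set (Robinson (1981), Luo and Tseng (1992)). These results do not say how large the constants typically are.

Our aim is to find out how far (2) can be improved for typical costs. We fix $H$, $A$, $b$ and draw $v$ uniformly from a cube; all cubes are parallel to the axes. Let $\rho^*$ be the supremum of the median of $\rho(v)$ over all unit cubes, all constraints of the given size, and all $H$ with eigenvalues in $[1,\chi]$. For $m\ge2$ and $n\ge\max\{60,2m+4\}$ we prove

$$\frac1{50}\Big(\frac nm\Big)^{\lfloor m/2\rfloor}\le\rho^*\le2^{O(m)}\chi^{5/2}n^4\Big(\frac nm\Big)^{\lfloor m/2\rfloor}.\tag{4}$$

For fixed $\chi$, the price is therefore $n^{m/2+O(1)}$ when $m$ is fixed, and $2^{\Theta(n)}$ when $m$ is proportional to $n$. The example behind the lower bound shows more. For most costs, (2) is attained within a factor of 8 at every scale of the gap from $1/4$ down to $100(n/m)^{-2\lfloor m/2\rfloor}$, and the natural residual does no better. With 77 variables and 30 equations the construction reaches gaps below $10^{-16}$.

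The closest earlier constructions are parametric programs with many breakpoints; see Murty (1980), Amenta and Ziegler (1999), Gärtner, Jaggi and Maria (2012), and Gärtner, Helbling, Ota and Takahashi (2013). They count breakpoints along a prescribed line of costs. We need evenly distributed breakpoints which survive a perturbation of every cost coefficient. Our example combines the deformed products of polygons of Amenta and Ziegler with approximation by repeated folding, as in Ben-Tal and Nemirovski (2001) and Yarotsky (2017).

On the positive side, Spielman and Teng (2003) analyze the termination of linear programming methods when the matrix is perturbed as well. Bach, Black, Huiberts and Kafer (2025) analyze the simplex method with perturbed bounds. Random costs alone are treated by Beier and Vöcking (2006) and Friedlander (2026), for linear objectives over 0/1 sets. We know of no earlier form of either inequality in (4).

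Three sections follow. Section 2 recalls the dual formulation and bounds $\rho(v)$ through the distance from $v$ to degeneracy. Section 3 constructs the example. Section 4 shows that no example can be much worse.

**2. The Dual Formulation.** After scaling the objective we may assume

$$I\preceq H\preceq\chi I.\tag{5}$$

We write $\langle f,h\rangle=f^THh$ and $\|h\|_H^2=\langle h,h\rangle$. The vector of ones is $e$, and the unit vectors are $e_i$. The dual data of Charnes and Semple are

$$P=H^{-1}-H^{-1}A^T(AH^{-1}A^T)^{-1}AH^{-1},\qquad c=-Pv+H^{-1}A^T(AH^{-1}A^T)^{-1}b.$$

Elimination of $y$ shows that $x=Pu+c$ if and only if

$$Ax=b,\qquad Hx+v=A^Ty+u\quad\text{for some }y.\tag{6}$$

For $N\subseteq\{1,\dots,n\}$, let the *cell* $C_N$ be the set of costs $v$ for which (6) has a solution with

$$x_i>0=u_i\quad(i\in N),\qquad x_i=0<u_i\quad(i\notin N).\tag{7}$$

In that case $x=x^*(v)$. A cost which lies in no cell is *degenerate*. Put $L_N=\{h:Ah=0,\ h_i=0\text{ for }i\notin N\}$ and $P_N=Z(Z^THZ)^{-1}Z^T$, where the columns of $Z$ are a basis of $L_N$. If $L_N=\{0\}$, put $P_N=0$.

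PROPOSITION 2.1.

1. The cells are open, convex and disjoint, and the degenerate costs have measure zero.
2. The map $x^*(\cdot)$ is Lipschitz. On $C_N$ it is affine with derivative $-P_N$.
3. $P_NH$ is the $\langle\cdot,\cdot\rangle$-orthogonal projection onto $L_N$, and $0\preceq P_N\preceq I$. In particular $\|P_Ne_i\|^2\le(P_N)_{ii}$.

*Proof.* The points $x\in K$ with support $N$ form a convex, relatively open subset of a translate of $L_N$. The vectors $A^Ty+u$ with $u$ as in (7) form a convex, relatively open subset of $L_N^\perp$. Since $R^n=HL_N\oplus L_N^\perp$, the set $C_N$ is open and convex. Uniqueness of $x^*$ gives disjointness. By the optimality conditions every $v$ is in the closure of a cell, and boundaries of convex sets have measure zero.

The point $x^*(v)$ is the $\langle\cdot,\cdot\rangle$-projection of $-H^{-1}v$ onto $K$, so it is Lipschitz in $v$. For $v,v'\in C_N$, the difference $h=x^*(v)-x^*(v')$ lies in $L_N$, and $Hh+v-v'\in L_N^\perp$. Hence $h=-P_N(v-v')$. Finally, $H^{1/2}P_NH^{1/2}$ is the Euclidean projection onto $H^{1/2}L_N$, which together with (5) gives part 3. ∎

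For $v\in C_N$, let $d(v)$ be the distance from $v$ to the complement of $C_N$.

**Lemma 2.2.** *Let $v$ be nondegenerate, $u\ge0$, $x=Pu+c$ and $z\in K$. Then*

$$\|x-x^*\|_H\le\|z-x\|_H+\frac{\sqrt\chi}{d(v)}\,z^Tu.$$

*In particular $\rho(v)\le\sqrt\chi/d(v)$.*

*Proof.* Let $v\in C_N$, $\Pi=P_NH$ and $\epsilon=d(v)/\sqrt\chi$. If $\|h\|_H<\epsilon$, then $v+Hh\in C_N$, and the solution for this cost is $x^h=x^*-\Pi h$. By (6) and the optimality of $x^h$,

$$z^Tu\ge u^T(z-x^h)=(Hx+v)^T(z-x^h),\qquad(Hx^h+v+Hh)^T(z-x^h)\ge0.$$

Subtraction gives

$$z^Tu\ge\langle x-x^h-h,\,z-x^h\rangle=\langle x-x^*,z-x^*\rangle+\big\langle h,\,(2\Pi-I)(x-x^*)-(I-\Pi)(z-x)\big\rangle.$$

The reflection $2\Pi-I$ preserves $\|\cdot\|_H$. Taking the supremum over $h$, we obtain

$$z^Tu\ge\big(\|x-x^*\|_H+\epsilon\big)\big(\|x-x^*\|_H-\|z-x\|_H\big),$$

which implies the first claim. For the second take $z=x$. ∎

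**3. Lower Estimates.** Fix integers $k\ge1$, $q\ge2$ and a number $0<p<1$. Put

$$H=I,\qquad m=2k,\qquad n=k(q+1)+2,\qquad M=\lceil(40n/p)^2\rceil.$$

The variables are $x_0$, $x_\infty$, and $x_{jl}$ for $1\le j\le k$, $0\le l\le q$. We call $(x_{j0},\dots,x_{jq})$ block $j$. Start from the equations

$$\begin{aligned}Mq^2\sum_lx_{1l}&=1,& Mq\sum_l l\,x_{1l}-x_0&=0,\\ q^2\sum_lx_{jl}-\sum_lx_{j-1,l}&=0,& q\sum_l l\,x_{jl}-\sum_{l\text{ odd}}x_{j-1,l}&=0\qquad(2\le j\le k),\end{aligned}\tag{8}$$

and give $x_\infty$ the column which makes $Ae=0$. The columns of the variables $x_{j0},x_{j1}$ form a nonsingular block triangular matrix, so $A$ has full row rank. The costs range over the cube $\Omega=\bar v+[0,1]^n$, where

$$\bar v_0=-1,\qquad\bar v_{jl}=\omega_j\,l(l-q),\qquad\bar v_\infty=3nq^2\omega_1,\qquad\omega_j=M+3(k-j).$$

All entries of $A$, $b$ and $\bar v$ are integers of magnitude $O(n^5/p^2)$.

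We next define a curve $X(t)$, $0\le t\le1$, in $K$. Put $t_0=t$. For $j=1,\dots,k$ write $qt_{j-1}=l_j+\theta_j$, with $l_j\in\{0,\dots,q-1\}$ and $0\le\theta_j\le1$. Let $\lambda_{j,l_j}=1-\theta_j$ and $\lambda_{j,l_j+1}=\theta_j$, let the other $\lambda_{jl}$ vanish, and put $t_j=\sum_{l\text{ odd}}\lambda_{jl}$. Set

$$X_0(t)=t,\qquad X_{jl}(t)=\lambda_{jl}/(Mq^{2j}),\qquad X_\infty(t)=0.$$

This point satisfies (8). Observe that $X(t)+e$ is a feasible point with entries in $[1,2]$, so a good interior point in the sense of Charnes and Semple is available.

By a *level $j$ interval* we mean an interval between consecutive multiples of $q^{-j}$. The function $t_j$ maps each of them affinely onto $[0,1]$. Hence $X$ is continuous, and on a level $j$ interval its block $j$ has a constant derivative with exactly two nonzero entries, $\pm q^{-j}/M$. We let $X'$ denote the right derivative and put

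$$D(s,t)=(X(s)+v)^TX'(t),\qquad0\le s\le1,\quad0\le t<1.$$

The zeros of $D$ supply admissible pairs.

**Lemma 3.1.** *Let $v\in\Omega$ and $D(s,t)=0$. Then $x=X(s)$ belongs to an admissible pair $(x,u)$ with*

$$\|\min(x,u)\|_1\le x^Tu=\int_t^sD(s,\tau)\,d\tau.$$

*Proof.* Put $w=X(s)+v$, so that $0\le w_{jl}-\bar v_{jl}\le2$. Let $l_1,\dots,l_k$ be the indices in force just to the right of $t$. We construct $u=w-A^Ty$. Give the two equations of stage $j$ in (8) the multipliers $\alpha_j,\beta_j$, divided by $M$ when $j=1$. Put $\alpha_{k+1}=\beta_{k+1}=0$. With $o_l=1$ for odd $l$ and $o_l=0$ for even $l$,

$$u_{jl}=w_{jl}+o_l\beta_{j+1}+\alpha_{j+1}-q^2\alpha_j-ql\beta_j.$$

For $j=k,\dots,1$ choose $\alpha_j,\beta_j$ so that $u_{j,l_j}=u_{j,l_j+1}=0$.

We claim that $|\beta_{j+1}|\le\omega_j-3$. This is clear for $j=k$. If it holds for $j$, then

$$q|\beta_j|\le|w_{j,l_j+1}-w_{j,l_j}|+|\beta_{j+1}|\le\omega_j(q-1)+2+\omega_j-3\le q\omega_j.$$

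Since $\omega_j=\omega_{j-1}-3$, the claim follows by induction.

The second differences of the sequence $u_{j0},\dots,u_{jq}$ differ from $2\omega_j$ by at most $4+2|\beta_{j+1}|$. They therefore lie in $[2,4\omega_j]$. The sequence has two consecutive zeros, so its other terms lie in $[2,2\omega_1q^2]$.

Since $AX'(t)=0$, we have $u_0=u^TX'(t)=D(s,t)=0$. Since $Ae=0$, we have $e^Tu=e^Tw$, whence

$$u_\infty=w_\infty+w_0+\sum_{j,l}(w_{jl}-u_{jl})\ge3nq^2\omega_1-1-\tfrac94(n-2)q^2\omega_1\ge1.$$

Thus $u\ge0$, and the pair is admissible by (6). Each $u_i$ is zero or at least 1, so $\min(x_i,u_i)\le x_iu_i$. Finally $u^TX(t)=0$, so $x^Tu=w^T(X(s)-X(t))$, which is the stated integral. ∎

For most costs, $D$ is nearly linear at every scale above $q^{-k}$.

**Lemma 3.2.** *For every $v\in\Omega$ outside a set of volume at most $p$, there is an $a\in[1/3,2/3]$ such that, for all $s$ and $t$,*

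$$|D(s,t)-(s-a)-2(t-a)|\le\tfrac18\big(|s-a|+|t-a|\big)+q^{-k}.\tag{9}$$

*Proof.* Fix all components of $v$ except $v_0$. By Fubini's theorem it suffices to prove (9) for a set of $v_0\in[-1,0]$ of length at least $1-p$.

Let $Y(t)$ consist of the $k$ blocks of $X(t)$, and let $\phi(t)=t^2-t$. The weights $\lambda_{jl}$ have mean $qt_{j-1}$ and variance $\theta_j(1-\theta_j)=-\phi(t_j)$. Therefore

$$\sum_{j,l}Ml(l-q)Y_{jl}(t)=\sum_jq^{-2j}\big[q^2\phi(t_{j-1})-\phi(t_j)\big]=\phi(t)-q^{-2k}\phi(t_k).$$

(For $q=2$ this is the identity used by Yarotsky (2017).) The right derivative of the last expression is within $q^{-k}$ of $2t-1$. Write $v_{jl}=Ml(l-q)+\zeta_{jl}$ and $E(s,t)=(\zeta+Y(s))^TY'(t)$. Then

$$\big|D(s,t)-[s+v_0+2t-1+E(s,t)]\big|\le q^{-k}.\tag{10}$$

Moreover $\|\zeta+Y(s)\|_\infty\le kq^2$ and $\|Y'\|_1\le2/M$, so that $|E|\le p^2/800$.

Put $\epsilon=p/10$ and $\delta=\epsilon/(2k)$. Let $\Gamma$ be the set of $a\in[\frac13+\epsilon,\frac23-\epsilon]$ which, for each $j=1,\dots,k$, are farther than $\delta q^{-j}$ from every multiple of $q^{-j}$. Each $j$ excludes a length of at most $2\delta$, so $\Gamma$ has length at least $\frac13-3\epsilon$.

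For $a\in\Gamma$, block $j$ of $Y'(t)-Y'(a)$ vanishes unless $q^{-j}<|t-a|/\delta$, and its 1-norm is always at most $4q^{-j}/M$. Summing a geometric series gives $\|Y'(t)-Y'(a)\|_1\le8|t-a|/(\delta M)$. By the choice of $M$,

$$|E(s,t)-E(a,a)|\le\frac{8kq^2}{\delta M}|t-a|+\frac4{M^2}|s-a|\le\epsilon\big(|s-a|+|t-a|\big).\tag{11}$$

Define $V(a)=1-3a-E(a,a)$. If $v_0=V(a)$ with $a\in\Gamma$, then (10) and (11) give (9). The function $V$ maps $\Gamma$ into $[-1,0]$, and by (11) it expands distances on $\Gamma$ by at least the factor $3-2\epsilon$. Hence $V(\Gamma)$ has length at least $(3-2\epsilon)(\frac13-3\epsilon)\ge1-p$. ∎

**Theorem 3.3.** *In the above problem, for every $v\in\Omega$ outside a set of volume at most $p$, the following holds. For every $\Delta$ with $100q^{-m}\le\Delta\le1/4$ there is an admissible pair such that*

$$\|\min(x,u)\|_1\le x^Tu\le\Delta\qquad\text{and}\qquad\|x-x^*\|\ge\tfrac15\sqrt\Delta.$$

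*Proof.* Take $a$ from Lemma 3.2 and put $h=\sqrt\Delta/5$, so that $2q^{-k}\le h\le1/10$. Let $t=a+h$. By (9),

$$D(a-3h,t)\le-h+\tfrac h2+\tfrac h2=0,\qquad D(a-h,t)\ge h-\tfrac h4-\tfrac h2>0.$$

As $D$ is continuous in its first argument, $D(s,t)=0$ for some $s\in[a-3h,a-h]$.

For $\tau\in[a-3h,a+h]$, inequality (9) gives $-D(s,\tau)\le\frac{17}4h-2(\tau-a)$, and the right side is positive. The pair of Lemma 3.1 therefore has $x_0\le a-h$ and

$$x^Tu\le\int_{-3h}^{h}\big(\tfrac{17}4h-2\tau\big)\,d\tau=25h^2=\Delta.$$

The symmetric argument, with $t=a-h$, gives a second pair with gap at most $\Delta$ and $x_0\ge a+h$. One of the two points is at distance at least $h$ from $x^*$. ∎

Here (2) gives $\|x-x^*\|\le\sqrt{2\Delta}$, so it is attained within the factor $5\sqrt2$. The numerical instance of section 1 is $q=4$, $k=15$.

COROLLARY 3.4. Let $m\ge2$, $n\ge\max\{60,2m+4\}$, $0<p<1$ and $L=(n/m)^{\lfloor m/2\rfloor}$. There are a problem (1) with $H=I$ and a unit cube of costs, given by integers of magnitude $O(n^5/p^2)$, for which the conclusion of Theorem 3.3 holds on the range $100L^{-2}\le\Delta\le1/4$.

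Let $r$ denote either $x^Tu$ or $\|\min(x,u)\|$, and let $\gamma>1/2$. For each nonexceptional $v$, any bound $\|x-x^*\|\le\rho\,r^\gamma$ valid for all admissible pairs has

$$\rho\ge\tfrac15(L/10)^{2\gamma-1}.$$

In particular $\rho(v)\ge L/50$.

*Proof.* Take $k=\lfloor m/2\rfloor$ and $q=\lfloor(n-3)/k\rfloor-1$. Then $q\ge(n-2)/k-2\ge n/m>2$, and the construction uses at most $n-1$ variables. If $m$ is odd, add a variable and an equation fixing it at 1. Fill up with variables which occur in no equation, and let all added costs range over $[1,2]$. The pairs extend with unchanged gap, residual and error.

We have $L\ge20$: this follows from $n\ge60$ if $m\le9$, and from $L\ge2^5$ otherwise. Now take $\Delta=100L^{-2}$. ∎

A large constant also appears on the central path, which interior point methods follow. For $\mu>0$, let $(x(\mu),u(\mu))$ be the admissible pair with $x_iu_i=\mu$ for all $i$. It exists because there is an interior point.

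PROPOSITION 3.5. In the problem of Theorem 3.3, suppose $q^k\ge20$. On at least a quarter of $\Omega$,

$$\liminf_{\mu\to0}\ \frac{\|x(\mu)-x^*\|}{x(\mu)^Tu(\mu)}\ge\frac{q^k}{20n}.$$

*Proof.* Fix all components of $v$ except $v_0$. For $t$ interior to a level $k$ interval, let $W(t)$ be the value of $v_0$ which makes $D(t,t)=0$. By (10), $|W(t)-1+3t|\le\frac1{20}+\frac1{800}$. Thus $W(t)\in[-1,0]$ for $0.36\le t\le0.64$, and then Lemma 3.1 gives $x^*=X(t)$. It follows that $W$ is one-to-one on this range. Its slope is $-\|X'\|^2\le-1$, so it does not decrease lengths.

Let $v_0=W(t)$. By (6), $X'(t)^T(x(\mu)-x^*)=X'(t)^Tu(\mu)$. By (2), $x(\mu)\to x^*$. Hence

$$\mu^{-1}X'(t)^T(x(\mu)-x^*)\to\psi(t)=\sum_{i:\,X_i'(t)\ne0}X_i'(t)/X_i(t).$$

On each level $k$ interval, $-\psi'\ge q^{2k}\big(\theta_k^{-2}+(1-\theta_k)^{-2}\big)\ge8q^{2k}$. Consequently $|\psi|\ge q^k/10$ outside a set of total length $1/40$. Since $\|X'\|\le2$, the gap is $n\mu$, and $0.28-1/40>1/4$, the claim follows. ∎

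**4. Upper Estimates.** We return to an arbitrary problem (1) satisfying (5), and bound $d(v)$ from below. A direct count does not suffice. A simplex already has $2^n-1$ cells, and a product of $m$ simplices can have $(n/m)^m$ vertices.

Instead we work on a small cube of costs. For most costs there, the variables split into large ones, which stay positive, and small ones, which hardly move. We absorb the curvature in the small variables into the cost vector. After this change of variables the cells are labelled by the faces of a polyhedron in $R^m$. Put

$$F=2^{m+1}\binom n{\lfloor m/2\rfloor}.$$

**Lemma 4.1.** *Given at most $n$ linear inequalities in $y\in R^m$, the set of inequalities which are tight at $y$ takes at most $F$ values as $y$ ranges over the solutions.*

*Proof.* The tight sets correspond to the nonempty faces of the solution set. Factor out its lineality space and truncate by one distant halfspace. This gives a polytope of dimension $\ell\le m$, with $\nu\le n+1$ facets and at least as many faces as before. The case $\ell\le1$ is trivial.

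By the Upper Bound Theorem (McMullen (1970)), in dual form, such a polytope has no more faces than the polar of a cyclic $\ell$-polytope with $\nu$ vertices. That polar is simple and has

$$\binom{\nu-\lceil\ell/2\rceil}{\lfloor\ell/2\rfloor}+\binom{\nu-1-\lfloor\ell/2\rfloor}{\lceil\ell/2\rceil-1}\le2\binom n{\lfloor m/2\rfloor}$$

vertices, each of which lies in $2^\ell$ faces. ∎

Let $\Omega$ now be any cube of side $\sigma$, divided into congruent subcubes of side $\sigma_0$. Put

$$\eta=\frac1{2n\chi},\qquad\kappa=2\eta\sigma_0,\qquad g(v)=\min(x^*(v),\kappa e).$$

Let $\bar g$ be the mean of $g$ over the subcube containing $v$. Call $v$ *regular* if it lies in a cell $C_N$ and

$$\|g(v)-\bar g\|<\kappa/2,\qquad\tau(v):=\sum_{i:\,x_i^*(v)<\kappa}(P_N)_{ii}\le\eta^2.\tag{12}$$

The next proof integrates along one cost coordinate at a time, as in the isolation arguments of Beier and Vöcking (2006).

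**Lemma 4.2.** *The costs which are not regular occupy at most the fraction $5n^2\chi\sigma_0/\sigma$ of $\Omega$.*

*Proof.* By Proposition 2.1, $g$ is Lipschitz. Almost everywhere in $C_N$, its component $g_i$ has gradient $-P_Ne_i$ if $x_i^*<\kappa$, and gradient zero otherwise. Therefore

$$\sum_i\|\nabla g_i\|^2\le\tau=-\sum_i\partial g_i/\partial v_i\quad\text{almost everywhere.}$$

Since $0\le g_i\le\kappa$, integrating the $i$th term along $v_i$ shows that the mean of $\tau$ over $\Omega$ is at most $n\kappa/\sigma$.

Poincaré's inequality for a Lipschitz function $f$ with mean $\bar f$ on a cube of side $\sigma_0$ reads $\int(f-\bar f)^2\le(\sigma_0/\pi)^2\int\|\nabla f\|^2$. Hence the mean of $\|g-\bar g\|^2$ over $\Omega$ is at most $(\sigma_0/\pi)^2n\kappa/\sigma$. By Markov's inequality, (12) fails on at most the fraction

$$(1+\pi^{-2})\frac{n\kappa}{\sigma\eta^2}=4(1+\pi^{-2})\frac{n^2\chi\sigma_0}\sigma\le\frac{5n^2\chi\sigma_0}\sigma.\qquad∎$$

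**Theorem 4.3.** *Suppose (5) holds, $v$ is uniform in a cube of side $\sigma$, and $0<p<1$. Then, with probability at least $1-p$, the cost $v$ is nondegenerate and*

$$d(v)\ge\frac{p^2\sigma}{1056\,n^4\chi^2F}.$$

*Proof.* Take $\sigma_0=\sigma/\lceil10n^2\chi/p\rceil$. Then $\sigma_0\ge p\sigma/(11n^2\chi)$, and $v$ is regular with probability at least $1-p/2$.

Fix a subcube $B$, and with it $\bar g$. Let $G=\{i:\bar g_i\ge\kappa/2\}$ and let $J$ be the complement of $G$. From now on consider only those $N$ for which $C_N$ contains a regular $v\in B$. At such a $v$, (12) gives $x_i^*>0$ on $G$ and $x_i^*=g_i<\kappa$ on $J$. Thus

$$G\subseteq N,\qquad\sum_{i\in J}(P_N)_{ii}\le\eta^2,\qquad\|(x^*(v)-\bar g)_J\|\le\eta\sigma_0.\tag{13}$$

*The change of variables.* Let $R$ be the projection onto the span of the $e_j$, $j\in J$, along the span of the $He_j$, $j\in G$. Explicitly, $Rh=h-H_{\cdot G}H_{GG}^{-1}h_G$, with $R=I$ if $G$ is empty. The matrix $S=RH$ is the Schur complement of $H_{GG}$, bordered by zeros in the rows and columns of $G$. Hence $0\preceq S\preceq\chi I$, $RS=S$ and $\|R\|=\|SH^{-1}\|\le\chi$. Define

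$$\Phi(v)=v+S(x^*(v)-\bar g).$$

On $C_N$ this map is affine, with linear part $T_N=I-SP_N$. The eigenvalues of $SP_N$ are nonnegative, and by (13) their sum is at most $\chi\eta^2\le1/4$. By (13) and Proposition 2.1 we also have $\|SP_N\|\le\chi\eta\le1/2$. Therefore

$$\det T_N\ge3/4,\qquad\|T_N\|\le3/2.\tag{14}$$

In particular $Q_N=\Phi(C_N)$ is open and convex. For regular $v\in B$, (13) gives $\|\Phi(v)-v\|\le\sigma_0/(2n)$. So $\Phi(v)$ lies in the cube $B^+$ of side $(1+1/n)\sigma_0$ concentric with $B$.

*Counting along lines.* Put $f_j=He_j/\|He_j\|_1$ for $j\in G$, and $f_j=e_j$ for $j\in J$. We claim that a line parallel to $f_j$ meets $Q_N$ for at most $2F$ sets $N$.

Let $w=\Phi(v)$ for any $v\in C_N$, and take $x,y,u$ from (6) and (7). Since $G\subseteq N$, we have $u_G=0$, and so

$$u=Ru=Sx+Rv-RA^Ty=Rw+S\bar g-RA^Ty.$$

Thus $y$ solves the system

$$(RA^Ty)_i\le(Rw+S\bar g)_i\qquad(i\in J),\tag{15}$$

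and its tight set is exactly $N\setminus G$.

If $j\in G$, then $Rf_j=0$, so (15) does not change as $w$ moves along the line. Lemma 4.1 then allows at most $F$ sets $N$. If $j\in J$, only the $j$th inequality changes. In that case $N\setminus(G\cup\{j\})$ is a tight set of the fixed system formed by the other inequalities, which allows at most $2F$ sets $N$. This proves the claim.

*The volume estimate.* Put $\epsilon=p\sigma_0/(32nF)$. Let $U_{Nj}$ be the set of $w\in Q_N\cap B^+$ for which at least one of $w\pm\epsilon f_j$ lies outside $Q_N$. By convexity, $U_{Nj}$ meets a line parallel to $f_j$ in a set of length at most $2\epsilon\|f_j\|$. The orthogonal projection of $B^+$ along $f_j$ has $(n-1)$-dimensional volume

$$\big((1+1/n)\sigma_0\big)^{n-1}\|f_j\|_1/\|f_j\|\le3\sigma_0^{n-1}/\|f_j\|.$$

The claim therefore gives $\sum_N\operatorname{vol}U_{Nj}\le12F\epsilon\sigma_0^{n-1}$ for each $j$.

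Discard each regular $v\in B\cap C_N$ for which $\Phi(v)\in U_{Nj}$ for some $j$. By (14), the discarded points have total volume at most

$$\tfrac43\cdot12nF\epsilon\sigma_0^{n-1}=\tfrac p2\operatorname{vol}B.$$

Let $v\in B\cap C_N$ be regular and not discarded. By convexity, $Q_N$ contains $\Phi(v)+\sum_j\beta_jf_j$ whenever $\|\beta\|_1\le\epsilon$. Every vector $h$ can be written as $H_{\cdot G}H_{GG}^{-1}h_G+Rh=\sum_j\beta_jf_j$. The bounds $\|H_{GG}^{-1}\|\le1$, $\|He_j\|_1\le\sqrt n\,\chi$ and $\|R\|\le\chi$ give $\|\beta\|_1\le2n\chi\|h\|$. So $Q_N$ contains the ball of radius $\epsilon/(2n\chi)$ about $\Phi(v)$. By (14),

$$d(v)\ge\frac\epsilon{3n\chi}\ge\frac{p^2\sigma}{1056\,n^4\chi^2F}.$$

Taken over all subcubes, the irregular and the discarded costs occupy at most the fraction $p$ of $\Omega$. ∎

COROLLARY 4.4. Under the assumptions of Theorem 4.3, put

$$\bar\rho=\frac{2112\,\chi^{5/2}n^4\,2^m}{p^2\sigma}\binom n{\lfloor m/2\rfloor}.$$

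With probability at least $1-p$, the bound

$$\|x-x^*\|\le\|z-x\|_H+\bar\rho\,z^Tu$$

holds simultaneously for all $u\ge0$, $x=Pu+c$ and $z\in K$. In that event $\rho(v)\le\bar\rho$.

*Proof.* Combine Theorem 4.3 with Lemma 2.2 and (5). ∎

The point $x$ need not be nonnegative here. Given an interior point $\widehat x$, one may take for $z$ the feasible combination $\theta x+(1-\theta)\widehat x$ of Charnes and Semple, which gives a version of their Theorem 3.3 without the square root.

For $m\ge2$ we have $\binom n{\lfloor m/2\rfloor}\le(9n/m)^{\lfloor m/2\rfloor}$. Corollaries 3.4 and 4.4, with $p=1/4$, therefore give (4). Corollary 4.4 also limits the range of Theorem 3.3, because a pair with gap at most $\Delta<(5\bar\rho)^{-2}$ has error below $\sqrt\Delta/5$ whenever $\rho(v)\le\bar\rho$.

We close by noting two limitations. The two sides of (4) differ by the factor $2^{O(m)}\chi^{5/2}n^4$, so for fixed $m$ and $\chi$ we have located the exponent of $n$ only between $\lfloor m/2\rfloor$ and $\lfloor m/2\rfloor+4$. Also, Corollary 4.4 is a statement about most costs and does not certify a particular one. The estimate (2) holds for every cost, and Theorem 3.3 shows that, with a few dozen equations, it can be of the right order for most costs throughout the range of double precision.
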